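\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,sort&compress]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\tU}{\mathcal{U}}
\newcommand{\tV}{\mathcal{V}}
\newcommand{\tT}{\mathcal{T}}
\newcommand{\tF}{\mathcal{F}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\norm}[1]{\bigl|\!\bigl|\!\bigl|#1\bigr|\!\bigr|\!\bigr|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Hardness of tensor recovery from near-isometric measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nuclear norm minimization recovers a rank one $n\times\cdots\times n$
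tensor of order $K$ from $O(nK\log K)$ near-isometric measurements. We
show that, unlike for matrices, no efficient algorithm has the same
guarantee. Under the Gap Exponential Time Hypothesis, for $n$ constant or
$n=\lceil K^a\rceil$ with $a<1$, recovery takes time
$\exp(\Omega(nK\log K))$, which matches exhaustive search over a net. This
holds for an arbitrarily small rank two restricted isometry constant, for
exponentially small noise, and for measurements from which the nuclear norm
recovers every rank one tensor. Under the planted clique conjecture, there
is no polynomial time algorithm at any sufficiently large fixed order. Both
bounds extend to regression with correlated Gaussian measurements,
regardless of the number of samples.
\end{abstract}

\section{Notation and main results}
We work with real tensors of order $K\geq2$ whose modes all have dimension
$n\geq 2$. The Euclidean (Frobenius) norm is $\|\cdot\|$. The pairing
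$\ip{\cdot}{\cdot}$ is always bilinear, also for complex arguments. The
spectral norm is
\begin{align*}
 \norm{\tX}=\max\bigl\{|\ip{\tX}{\tU}|:\ \tU=u_1\otimes\cdots\otimes u_K,\
 u_k\in\RR^n,\ \|u_k\|=1\bigr\},
\end{align*}
its dual is the nuclear norm $\|\cdot\|_*$, and $\norm{\tX}_\CC$ is the
same maximum over $u_k\in\CC^n$.

A linear map $A$ from tensors to $\RR^M$ is \emph{$\delta$-regular} if it
has the following three properties.
\begin{itemize}
\item[(a)] $|\ip{A\tU}{A\tU'}-\ip{\tU}{\tU'}|\leq\delta$ for all unit rank
 one tensors $\tU,\tU'$.
\item[(b)] $(1-\delta)\|\tZ\|^2\leq\|A\tZ\|^2\leq(1+\delta)\|\tZ\|^2$
 whenever $\tZ$ is a sum of two rank one tensors.
\item[(c)] If $\tX$ is a unit rank one tensor and $\|y-A\tX\|\leq\eta$,
 then every solution $\hat\tX$ of
 \begin{align}
 \label{eq:program}
  \min_{\tZ}\ \|\tZ\|_*\quad{\rm s.t.}\quad\|A\tZ-y\|\leq\eta
 \end{align}
 satisfies $\|\hat\tX-\tX\|^2\leq10\eta$. In particular, recovery is exact
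 for $\eta=0$.
\end{itemize}
In the \emph{recovery problem with parameters $(\delta,M,\eta)$}, the input
is a $\delta$-regular $A$, given as a dense matrix with at most $M$ rows,
and a vector $y$ with $\|y-A\tX\|\leq\eta$ for an unknown unit rank one
$\tX$. An algorithm solves the problem if, with probability at least $1/2$,
it outputs a tensor (of any rank) within distance $1/10$ of $\tX$.

The spectral norm bound of \citet{TomSuz14} implies that $O(nK\log K)$
Gaussian measurements are regular (Lemma~\ref{lem:regular}). For
$\delta\leq1/2$ and $\eta\leq1/100$, property (b) shows that the problem is
solved in time $\exp(O(nK\log K))$ by minimizing $\|A\tU-y\|$ over a
product of $1/(100K)$-nets of the spheres. Our main result,
Theorem~\ref{thm:main}, says that this search is optimal. We first reduce a
denoising problem to recovery (Theorem~\ref{thm:reduction}), and then
reduce satisfiability to denoising.

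Throughout, $c$ and $C$ are positive constants that do not depend on the
format of the tensors. Numbers are stored with a number of bits polynomial
in $n^K$ and $\log(1/\eta)$. Our estimates have enough slack to absorb the
rounding errors, which we suppress.

\paragraph{Gaussian estimates.}
For $S\subset\CC^N$ let $w(S)=\EE\sup_{z\in S}|\ip{g}{z}|$, where $g$ is a
real standard Gaussian vector. Theorem~1 of \citet{TomSuz14} gives
$\EE\norm{\tX}\leq C\sigma\sqrt{nK\log K}$ whenever $\ip{\tX}{\tU}$ is
$\sigma$-sub-Gaussian for each unit rank one $\tU$. The real part of a
complex multilinear form is a real multilinear form in dimension $2n$.
Hence, if $\|A\tU\|\leq\Lambda$ for all complex unit rank one $\tU$, then
\begin{align}
\label{eq:ts}
 w(\{A\tU:\ \tU\text{ complex unit rank one}\})\leq C\Lambda\sqrt{nK\log K}.
\end{align}
By $\Gamma_M$ we denote a matrix with $M$ rows and independent $N(0,1/M)$
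entries. If $S$ lies in the ball of radius $R$, then with probability
$0.99$,
\begin{align}
\label{eq:jl}
 |\ip{\Gamma_Mz}{\Gamma_Mz'}-\ip{z}{z'}|\leq\omega R+\omega^2
 \quad(z,z'\in S\cup\bar S),\qquad \omega=Cw(S)/\sqrt M,
\end{align}
and in particular $\|\Gamma_Mz\|\leq R+\omega$. This is the matrix
deviation inequality \citep[Theorem 9.1.1]{Ver18}, applied to sums and
differences of real and imaginary parts. The same book covers Gaussian
concentration and the inequalities of Sudakov, Sudakov--Fernique and
Chevet.

\paragraph{Forms.}
Let $\Omega$ and $\Omega_\CC$ be the sets of $J$-tuples
$u=(u_1,\ldots,u_J)$ of real and of complex unit vectors in dimension $n$.
We write $\tU=u_1\otimes\cdots\otimes u_J$, and similarly $\tU'$ for $u'$.
Put $\rho(u,u')^2=\sum_k\theta_k^2$, where $\theta_k\in[0,\pi/2]$ is the
angle between the lines through $u_k$ and $u_k'$. Then
$|\ip{\tU}{\bar\tU'}|\leq e^{-\rho^2/2}$.

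A \emph{form of degree $q$} is a scalar or vector valued polynomial $F(u)$
with real coefficients that is homogeneous of degree $q$ in each $u_k$. Let
$\|F\|_\RR$ and $\|F\|_\CC$ be the maxima of $\|F(u)\|$ on $\Omega$ and on
$\Omega_\CC$. The form $\nu(u)=\prod_k\ip{u_k}{u_k}$ equals $1$ on $\Omega$
and has $\|\nu\|_\CC=1$; we use it and its factors to homogenize.

Let $\Pi$ symmetrize a tensor of order $qJ$ over the $q$ modes that belong
to each $k$. There is a unique linear map $A_F=A_F\Pi$ with
$F(u)=A_F\tU^{\otimes q}$. By a theorem of \citet{Ban38}, a symmetric
multilinear form on a real or complex Euclidean space attains its norm at
equal arguments. Applying it for one $k$ at a time gives, over either
field,
\begin{align}
\label{eq:banach}
 \max\{\|A_F\tV\|:\ \tV\text{ unit rank one of order }qJ\}=\max_u\|F(u)\|.
\end{align}
If $u\in\Omega_\CC$ and $\ip{v_k}{\bar u_k}=0$ for all $k$, then
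$\|F(u+zv)\|\leq\|F\|_\CC\exp(q|z|^2\|v\|^2/2)$. Cauchy's estimate on the
circle $|z|=1/(\sqrt q\|v\|)$ gives
\begin{align}
\label{eq:cauchy}
 \|dF(u)[v]\|\leq\sqrt{eq}\,\|F\|_\CC\|v\|,\qquad
 \|F(u)-F(u')\|\leq\sqrt{eq}\,\|F\|_\CC\,\rho(u,u').
\end{align}
The second bound follows by integrating the first, and it holds when the
phases are chosen so that $\ip{u_k}{\bar u_k'}\geq0$ for all $k$.

Finally, for $\tX=x_1\otimes\cdots\otimes x_K$, let $E_\tX$ be the span of
the rank one tensors that differ from $\tX$ in at most one factor, and let
$P_\tX$ be the orthogonal projection onto it.

\begin{lemma}
\label{lem:regular}
For all $\delta\in(0,1)$ and $\Lambda\geq1$ there are $\delta_0,C>0$ with
the following property. Suppose that $A_0$ satisfies {\rm(a)} with constant
$\delta_0$, and that $\|A_0\tU\|\leq\Lambda$ for all complex unit rank one
$\tU$. If $M\geq CnK\log K$, then $\Gamma_MA_0$ is $\delta$-regular with
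probability $0.99$.
\end{lemma}
\begin{proof}
By \eqref{eq:ts} and \eqref{eq:jl}, with probability $0.99$ the map
$A=\Gamma_MA_0$ satisfies both hypotheses with constants $2\delta_0$ and
$2\Lambda$. This gives (a). Put
$\Delta(\tZ,\tZ')=\ip{A\tZ}{A\tZ'}-\ip{\tZ}{\tZ'}$. Call
\begin{align*}
 \tU(s)=\bigotimes_k\bigl(\cos(s\omega_k)u_k+\sin(s\omega_k)v_k\bigr)
\end{align*}
a geodesic if $u_k\perp v_k$ are real unit vectors and
$\sum_k\omega_k^2=1$. For real $s$ we have $\|\dot\tU(s)\|=1$ and
$\|\ddot\tU(s)\|\leq\sqrt3$. For complex $s$, the tensor $\tU(s)$ has rank
one and norm at most $e^{({\rm Im}\,s)^2}$.

For two geodesics, the entire function $\Delta(\tU(s),\tV(t))$ is at most
$2\delta_0$ in absolute value on $\RR^2$. By Cauchy's estimate, its
derivatives of order at most four are bounded there by $C(\Lambda)$.
Comparison with difference quotients of step $\delta_0^{1/4}$ shows that
the function and its derivatives of order at most three are bounded on
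$\RR^2$ by $\delta_1=C(\Lambda)\delta_0^{1/4}$. We can make $\delta_1$ as
small as we like. Any two unit rank one tensors are, up to the sign of the
second, points $\tU(0)$ and $\tU(\rho)$ of a geodesic with
\begin{align}
\label{eq:gamma}
 0\leq\gamma:=\ip{\tU(0)}{\tU(\rho)}\leq e^{-\rho^2/2}
 \leq1-\tfrac13\min(1,\rho^2).
\end{align}

For (b), let $\tU_\pm=\tU(0)\pm\tU(\rho)$. These tensors are orthogonal,
with $\|\tU_+\|^2\geq2$ and $\|\tU_-\|^2\geq\frac23\min(1,\rho^2)$. We have
$|\Delta(\tU_i,\tU_j)|\leq4\delta_1\min(1,\rho)^l$, where $l$ is the number
of minus signs among $i,j$. Thus
$|\Delta(\tU_i,\tU_j)|\leq6\delta_1\|\tU_i\|\|\tU_j\|$, and
$|\Delta(\tZ,\tZ)|\leq12\delta_1\|\tZ\|^2$ on the span of $\tU_+$ and
$\tU_-$.

For (c), note that every element of $E_\tX$ is
$\alpha\tU(0)+\beta\dot\tU(0)$ for some geodesic with $\tU(0)=\tX$. So
$|\Delta(\tZ,\tZ')|\leq2\delta_1\|\tZ\|\|\tZ'\|$ on $E_\tX$. Hence there is
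$\tZ\in E_\tX$ with $P_\tX A^*A\tZ=\tX$, and it satisfies
$\|\tZ-\tX\|\leq4\delta_1$ and $\|A\tZ\|\leq5/4$. Let $\tY=A^*A\tZ$. Along
a geodesic starting at $\tX$, the function
\begin{align*}
 h(s)=\ip{\tY-\tX}{\tU(s)}=\ip{\tZ-\tX}{\tU(s)}+\Delta(\tZ,\tU(s))
\end{align*}
has $h(0)=h'(0)=0$ and $|h|,|h''|\leq C\delta_1$. By \eqref{eq:gamma},
$|h(\rho)|\leq(1-\gamma)/2$. Therefore
$\ip{\tY}{\tV}\leq(1+\ip{\tX}{\tV})/2$ for $\tV=\pm\tU(\rho)$, and by
convexity for all $\tV$ with $\|\tV\|_*\leq1$. A solution $\hat\tX$ of
\eqref{eq:program} has $\|\hat\tX\|\leq\|\hat\tX\|_*\leq1$ and
\begin{align*}
 \ip{\tY}{\hat\tX}=1+\ip{A\tZ}{A(\hat\tX-\tX)}\geq1-5\eta/2.
\end{align*}
Thus $\ip{\tX}{\hat\tX}\geq1-5\eta$, and $\|\hat\tX-\tX\|^2\leq10\eta$.
\end{proof}

The next lemma extracts factors from an approximate solution. It adapts the
divide and conquer method of \citet{Bak24}. We write $\nabla_k$ for the
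gradient in the $k$th vector argument.

\begin{lemma}
\label{lem:round}
Let $\|\hat\tX-x_1\otimes\cdots\otimes x_K\|\leq1/10$ for unit vectors
$x_k$. From $\hat\tX$ one can compute, in time $n^{O(K)}$, unit vectors
$v_k$ with $\sum_k\sin^2\angle(v_k,x_k)\leq1/4$.
\end{lemma}
\begin{proof}
For a set $I$ of modes, let $\tY_I$ be a top left singular vector of the
unfolding of $\hat\tX$ whose rows are indexed by the modes in $I$. The top
singular value is at least $9/10$. Therefore
$\tY_I=\alpha\bigotimes_{k\in I}x_k+\tZ$, where the two terms are
orthogonal and $\|\tZ\|\leq1/9$. We build vectors with
$\sum_{k\in I}\sin^2\angle(v_k,x_k)\leq1/4$ by induction on $|I|$. For a
single mode we take $\tY_I$.

Otherwise we split $I$ in two and join the two solutions, so that the sum
is at most $1/2$. Let $\tV=\bigotimes_{k\in I}v_k$ and
\begin{align*}
 v_k'=\nabla_k\ip{\tY_I}{\tV}
 =\alpha\Bigl(\prod_{l\neq k}\ip{v_l}{x_l}\Bigr)x_k+\ip{\tZ}{\tV}v_k+z_k,
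 \qquad z_k\perp v_k.
\end{align*}
Here $\ip{\tZ}{\tV}^2+\sum_k\|z_k\|^2=\|P_\tV\tZ\|^2\leq1/81$. So the
components of the $v_k'$ orthogonal to the $x_k$ have total squared norm at
most $2/81$, while $\|v_k'\|\geq|\alpha|/\sqrt2-1/9\geq1/2$. After
normalization, the $v_k'$ give a sum of at most $8/81$.
\end{proof}

\begin{theorem}
\label{thm:reduction}
For every $\delta\in(0,1)$ there are $\xi,C>0$ and an integer $Q$ with the
following property. Let $K\geq QJ$ and $\eta\in(0,1)$. Suppose we are given
a tensor $\tT$ of order $J$ such that $\norm{\tT-\tX}_\CC\leq\xi$ for an
unknown real unit rank one $\tX$. Then, with probability $0.99$, we can
find the factors of a unit rank one $\tV$ with $\ip{\tV}{\tX}\geq0.99$.
This takes $O(1/\eta)$ calls to an algorithm that solves the recovery
problem in order $K$ with parameters $(\delta,CnK\log K,\eta)$, and
$n^{O(K)}$ further operations per call.
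\end{theorem}
\begin{proof}
Near $\tX$ we measure a rank one tensor through the first order optimality
conditions of $\tT$, whose values at the maximizer are known. Away from
$\tX$ we use the identity map. The tensor $\tT$ itself tells us how to pass
from one to the other.

\emph{The local map.} For a tensor $\tF$ of order $J$, write
$\tF(u)=\ip{\tF}{\tU}$ and define a form of degree one by
\begin{align*}
 \Phi_\tF(u)=\bigl(\tF(u),\ u_1\wedge\nabla_1\tF(u),\ \ldots,\
 u_J\wedge\nabla_J\tF(u)\bigr),
\end{align*}
where $\|v\wedge v'\|^2=\|v\|^2\|v'\|^2-|\ip{v}{\bar v'}|^2$. It is linear
in $\tF$. For $\tX=x_1\otimes\cdots\otimes x_J$ we have
$\Phi_\tX(u)=\iota P_\tX\tU$. Here $\iota$ is the isometry on $E_\tX$ that
sends $\tX$ to $e_0=(1,0,\ldots,0)$, and sends $\tX$ with $x_k$ replaced by
$v\perp x_k$ to $v\wedge x_k$ in slot $k$.

Now let $\tF=\tT-\tX$ and $u\in\Omega_\CC$. Write
$\nabla_k\tF(u)=\tF(u)\bar u_k+g_k$, so that $\ip{g_k}{u_k}=0$. Taking
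$v=\bar g$ in \eqref{eq:cauchy} gives $\|g\|\leq\sqrt e\,\xi$. With
$\sigma^2=\sum_k\|u_k\wedge\bar u_k\|^2=\sum_k(1-|\ip{u_k}{u_k}|^2)$, we
obtain
\begin{align}
\label{eq:local}
 \|\Phi_\tT(u)-\iota P_\tX\tU\|\leq\xi(3+\sigma),\qquad
 |\nu(u)|\leq e^{-\sigma^2/2}.
\end{align}
On $\Omega$ we have $\sigma=0$.

\emph{The global map.} Let $r$ be a large even integer, $L=r^6$,
$\ell=r^4$ and $Q=L+2r\ell+2$. We choose $\xi$ small in terms of $r$. Let
${\rm c}_r(z)$ and ${\rm s}_r(z)$ be the degree $r$ Taylor polynomials at
$0$ of $\cos(\pi z/2)$ and $\sin(\pi z/2)$. For a parameter
$p\in[1-\xi,1+\xi]$, define on $\Omega$
\begin{align*}
 \Psi(u)={\rm c}_r(z(u))\,\Phi_\tT(u)^{\otimes L}\ \oplus\
 {\rm s}_r(z(u))\,\tU^{\otimes L},\qquad z(u)=1-(\tT(u)/p)^{2\ell}.
\end{align*}
Homogenize $\Psi$ to a form of degree $Q$. Every term receives at least one
factor $\nu$. On $\Omega_\CC$ we have $|\tT(u)/p|^{2\ell}\leq2$, so the
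homogenized Taylor polynomials are bounded by $e^{3\pi/2}$. If
$\xi L\leq1$, then \eqref{eq:local} gives
$|\nu|\,\|\Phi_\tT\|^L\leq\exp(3+\sigma-\sigma^2/2)\leq e^4$. Thus
$\|\Psi\|_\CC$ is bounded by an absolute constant, independent of $r$.

Next let $u\in\Omega$ and $\psi=\frac\pi2(1-\ip{\tU}{\tX}^{2\ell})$. For
large $r$ and small $\xi$, the vector $\Psi(u)$ is within $1/r$ of
\begin{align*}
 \cos\psi\,(\iota P_\tX\tU)^{\otimes L}\ \oplus\ \sin\psi\,\tU^{\otimes L}.
\end{align*}
The isometry $\iota$ can be dropped when computing inner products. Write
$\ip{\tU}{\tX}^2=e^{-x}$ and let $\theta_k$ be the angle between $u_k$ and
$x_k$. Then
\begin{align*}
 \|P_\tX\tU\|^2=e^{-x}\Bigl(1+\sum_k\tan^2\theta_k\Bigr)
 \geq e^{-x}(1+x)\geq1-\frac{x^2}{2}.
\end{align*}
Since $\cos\psi\leq\frac\pi2e^{-\ell x}$, it follows that
\begin{align*}
 \cos\psi\,\bigl\|\tU^{\otimes L}-(P_\tX\tU)^{\otimes L}\bigr\|
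 \leq\frac\pi2e^{-\ell x}x\sqrt{L/2}\leq\frac{\sqrt L}{\ell}=\frac1r.
\end{align*}
(If $\ip{\tU}{\tX}=0$, the left side vanishes.) So for $u,u'\in\Omega$ and
$\gamma=\ip{\tU}{\tU'}$, the product $\ip{\Psi(u)}{\Psi(u')}$ is within
$C/r$ of $\gamma^L\cos(\psi-\psi')$. Moreover
\begin{align*}
 (\psi-\psi')^2\leq\frac{\pi^2}{4}
 \bigl\|\tU^{\otimes2\ell}-\tU'^{\otimes2\ell}\bigr\|^2
 =\frac{\pi^2}{2}(1-\gamma^{2\ell}),
\end{align*}
and $\gamma^L(1-\gamma^j)\leq j/L$ for even $j$. Using $j=2\ell$ and
$j=Q-L$, we conclude that
\begin{align}
\label{eq:kernel}
 \bigl|\ip{\Psi(u)}{\Psi(u')}-\ip{\tU}{\tU'}^Q\bigr|\leq C/r
 \qquad(u,u'\in\Omega).
\end{align}

\emph{The instance.} Suppose first that $K=QJ$, and let
$A_0=A_\Psi\oplus(I-\Pi)$. Then $A_0^*A_0-I=\Pi(A_\Psi^*A_\Psi-I)\Pi$ is
the symmetrized tensor of the form in $(u,u')$ that appears in
\eqref{eq:kernel}. By \eqref{eq:banach}, $A_0$ satisfies the hypotheses of
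Lemma~\ref{lem:regular} with an absolute $\Lambda$ and with $\delta_0=C/r$.
We fix $r$ so that $A=\Gamma_MA_0$ is $\delta$-regular with probability
$0.99$, where $M=O(nK\log K)$.

Let $u^\sharp$ maximize $\tT(u)$ on $\Omega$. The maximum $p^\sharp$ lies
in $[1-\xi,1+\xi]$, and $\ip{\tU^\sharp}{\tX}\geq1-2\xi$. Since
$\nabla_k\tT(u^\sharp)=p^\sharp u_k^\sharp$, we have
$\Phi_\tT(u^\sharp)=p^\sharp e_0$. So the known vector
$y_0=p^Le_0^{\otimes L}\oplus0\oplus0$ satisfies
\begin{align*}
 \bigl\|A_0(\tU^\sharp)^{\otimes Q}-y_0\bigr\|\leq C(r)\,|p-p^\sharp|.
\end{align*}
With probability $0.99$, $\Gamma_M$ stretches this difference by at most a
factor of $10$. We let $p$ run through a grid of spacing $\eta/(10C(r))$
and call the algorithm on $(A,\Gamma_My_0)$, stopping it at its time bound.
For the grid point nearest to $p^\sharp$, with probability $0.98$, this is
a valid instance with solution $(\tU^\sharp)^{\otimes Q}$. If $K>QJ$, we
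first tensor $A_0$ with the identity on the remaining modes, and $y_0$ with
a fixed unit rank one tensor. This preserves all the estimates.

Apply Lemma~\ref{lem:round} to each output, and split the first $QJ$
factors into $Q$ rank one tensors of order $J$. After a successful call,
one of them has $\ip{\tV}{\tU^\sharp}^2\geq1-1/(4Q)$, and hence
$|\ip{\tV}{\tX}|\geq0.995$. Repeat everything a constant number of times,
and return the candidate $\pm\tV$ with the largest inner product with
$\tT$. With probability $0.99$, its inner product with $\tX$ is at least
$0.995-2\xi\geq0.99$.
\end{proof}

We now produce hard inputs $\tT$. The randomized Gap Exponential Time
Hypothesis (Gap-ETH) of \citet{Din16} and \citet{ManRag17} concerns 3-CNF
formulas on $V$ variables. It asserts that, for some $c_0,\gamma_0>0$, no
algorithm with running time $O(2^{c_0V})$ distinguishes with probability
$2/3$ between satisfiable formulas and \emph{far} formulas, in which every
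assignment violates a fraction $\gamma_0$ of the clauses. It is usually
stated for formulas with $O(V)$ clauses \citep[Conjecture 2.5]{Cha17}. By
the linear size reduction of \citet{PapYan91}, we may assume that each
variable occurs in between $1$ and $d_0$ clauses, for a constant $d_0$.
Repeating literals, we may assume that each clause has exactly three.

Theorem~\ref{thm:reduction} requires control at complex points. For
$u\in\Omega_\CC$, fix representations
$u_k=e^{i\phi_k}(\cos\tau_k\,a_k+i\sin\tau_k\,b_k)$ with real orthonormal
$a_k,b_k$ and $\tau_k\in[0,\pi/4]$, and put $a(u)=(a_1,\ldots,a_J)$. Then
\begin{align}
\label{eq:nu}
 |\nu(u)|=\prod_k\cos2\tau_k\leq\exp\bigl(-2\rho(u,a(u))^2\bigr).
\end{align}
A scalar form $f$ is \emph{dominated} if $|f(u)|\leq f(a(u))$ on
$\Omega_\CC$. Products and convex combinations preserve this property.

\begin{lemma}
\label{lem:dominated}
If $P$ is a scalar form of degree $8$ with $\|P\|_\CC\leq1/100$, then
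$\nu^4-P$ is dominated.
\end{lemma}
\begin{proof}
Let $v_k=\tan\tau_k\,b_k$, $t=\|v\|$ and $G(z)=P(a+zv)$. By homogeneity, we
must show that
\begin{align*}
 |\lambda-G(i)|\leq(1-G(0))R,\qquad
 \lambda=\prod_k(1-\|v_k\|^2)^4,\quad R=\prod_k(1+\|v_k\|^2)^4.
\end{align*}
Note that $R\geq1+4t^2$. If $t\geq1/2$, then $R\geq2$, and the left side is
at most $1+R/100\leq0.99R$.

Let $t<1/2$. Since $|G(z)|\leq e^{4|z|^2t^2}/100$, the Taylor coefficients
of $G$ satisfy $|G_j|\leq e^4t^j/100\leq0.55\,t^j$. They are real, and
$0\leq\lambda-G_0\leq1-G_0$ because $\lambda\geq(3/4)^4$. Therefore
\begin{align*}
 |\lambda-G(i)|\leq\sqrt{(1-G_0)^2+G_1^2}+1.1\,t^2
 \leq1-G_0+2t^2\leq(1-G_0)R.
\end{align*}
\end{proof}

The next lemma stores $\Theta(nD\log D)$ Boolean variables in $D$ unit
vectors. This is possible because the logarithm in \eqref{eq:ts} is sharp.
As in the Dvoretzky--Milman theorem, a set can be projected onto roughly a
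ball whose dimension is proportional to the squared width of the set. From
now on, $W=nJ\log J$.

\begin{lemma}
\label{lem:gap}
For each $a\in(0,1)$ there is $c_1>0$ such that the following holds for
large $J$ and $2\leq n\leq J^a$. From a formula with $V\in[c_1W/3,c_1W]$
variables, one can compute in time $n^{O(J)}$ a random scalar form $f$ of
degree $8$. With probability $0.95$, $f$ is dominated, and
$\max_\Omega f\in[3/4,1]$ if the formula is satisfiable, while
$\max_\Omega f\leq1/4$ if it is far.
\end{lemma}
\begin{proof}
Constants may depend on $\gamma_0$ and $d_0$, but not on a small number
$\zeta>0$ that is fixed at the end. The constant $c_1$ is chosen after
$\zeta$.

\emph{One block.} Let $D=\lfloor J^{(1-a)/3}\rfloor$. For a tuple $u$ of
$D$ unit vectors and a standard Gaussian tensor $\tG$ of order $2D$, write
$\tG(u)=\ip{\tG}{\tU^{\otimes2}}$. The unit ball of $\RR^{n-1}$ contains
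$N\geq(\sqrt D/4)^{n-1}$ points $x$ that are $4/\sqrt D$-separated. The
lines through the points $(1,x)$ form angles with sine at least
$2/\sqrt D$. A greedy choice gives at least $N^{D/2}2^{-D}$ tuples of such
lines, any two of which differ in at least $D/2$ places and so satisfy
$\ip{\tU}{\tU'}^2\leq e^{-2}$. By Sudakov's inequality,
\begin{align*}
 \EE\max_{u\ \rm real}\tG(u)\geq\lambda:=c\sqrt{nD\log D}.
\end{align*}
Take $m=\lfloor\zeta^2\lambda^2\rfloor$ independent copies
$\tG_1,\ldots,\tG_m$, and let $x_j(u)=\sqrt m\,\tG_j(u)/\lambda$. By
\eqref{eq:ts} and \eqref{eq:jl}, with probability $0.99$,
\begin{align}
\label{eq:xbound}
 \sum_{j=1}^m|x_j(u)|^2\leq Cm\quad\text{for all complex unit tuples }u.
\end{align}

\emph{The form.} Represent true and false by $1$ and $-1$. A clause with
literals $l_1,l_2,l_3$ is satisfied exactly when
$l_1+l_2+l_3+s_1+s_2=1$ for some $s_1,s_2\in\{\pm1\}$. Add two such slack
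variables for each clause. Place all $V'=O(V)$ variables in
$B=\lceil V'/m\rceil$ blocks of $m$ slots. Give each block its own $D$ of
the vectors $u_1,\ldots,u_J$; this is possible because $BD\leq J$ for small
$c_1$. The value of slot $j$ in a block is $x_j$ evaluated at the vectors
of that block. The same $\tG_j$ serve all blocks. Note that $Bm=\Theta(V)$,
and that $m/B\to0$ because $nD^2\log D=o(J)$.

A \emph{test} is a block or a clause. Its penalty $\pi$ is respectively
\begin{align*}
 \frac1m\sum_{j=1}^m(x_j^2-1)^2\qquad\text{or}\qquad
 (l_1+l_2+l_3+s_1+s_2-1)^2,
\end{align*}
evaluated at the slot values. A test meets at most five blocks. Homogenize
$\pi$ to degree $8$ in the vectors of these blocks. Under
\eqref{eq:xbound} we have $\|\pi\|_\CC\leq Cm$, so
$\|\beta\pi/m\|_\CC\leq1/100$ for a constant $\beta>0$.

A random test is a uniform block or a uniform clause, with probability
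$1/2$ each. It meets any given block with probability $O(1/B)$. Draw
$s=\lceil4m/(\beta\kappa^2)\rceil$ independent random tests, where $\kappa$
is a constant defined below. Keep a test if it shares no block with a test
kept earlier. Let
\begin{align*}
 f=\EE_{\rm tests}\prod_{\rm kept}(1-\beta\pi/m),
\end{align*}
homogenized to degree $8$. Since kept tests use disjoint vectors,
Lemma~\ref{lem:dominated} shows that, under \eqref{eq:xbound}, $f$ is
dominated and $0\leq f\leq1$ on $\Omega$. There are
$\exp(O(m\log J))=e^{o(J)}$ sequences of tests, so $f$ can be computed in
time $n^{O(J)}$.

\emph{Far formulas.} Fix $u\in\Omega$. Call a slot bad if its value is
farther than $1/5$ from $\{\pm1\}$, and let $\kappa_0$ be a small constant.
If more than a fraction $\kappa_0$ of the slots are bad, then a fraction
$\kappa_0/2$ of the blocks have penalty at least $\kappa_0/50$. Otherwise a
fraction $\gamma_0/2$ of the clauses involve no bad slot and are violated
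by the signs of the slot values. These clauses have penalty at least $1$.
In both cases, a random test has $\pi\geq\kappa$ with probability at least
$\kappa=\min(\gamma_0/4,\kappa_0/50)$. Given the earlier draws, a test is
discarded with probability $O(s/B)\leq\kappa/2$. Hence
$f(u)\leq(1-\beta\kappa^2/(2m))^s\leq1/4$.

\emph{Satisfiable formulas.} Assign signs to all slots so that every clause
equation holds. Consider a block with signs $\epsilon_1,\ldots,\epsilon_m$,
and let $\tG=\sum_j\epsilon_j\tG_j/\sqrt m$. Then
$\tG_j=\epsilon_j\tG/\sqrt m+\tG_j^\perp$, where $\tG_j^\perp$ is
independent of $\tG$. Choose the real vectors $u$ of the block, as a
measurable function of $\tG$ alone, to minimize $|\tG(u)-\lambda|$. The
range of $\tG(\cdot)$ is an interval, so for any fixed $u^0$,
\begin{align*}
 |\tG(u)-\lambda|\leq(\EE\max\tG-\max\tG)_++|\tG(u^0)|.
\end{align*}
By Gaussian concentration, the right side has bounded fourth moment. Now
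\begin{align*}
 x_j(u)-\epsilon_j=\epsilon_j\frac{\tG(u)-\lambda}{\lambda}
 +\frac{\sqrt m}{\lambda}\tG_j^\perp(u),
\end{align*}
and given $\tG$ the last term is centered Gaussian with variance at most
$\zeta^2$. Thus $\EE(x_j-\epsilon_j)^4\leq C\zeta^4$ for large $J$, and
every test has $\EE\pi\leq C\zeta^2$ at the resulting point. Under
\eqref{eq:xbound} we have $1-f\leq(s\beta/m)\EE_{\rm tests}\pi$. For small
$\zeta$, Markov's inequality bounds the right side by $1/4$ with
probability $0.99$.
\end{proof}

The form $f$ can have very many near-maximizers, while
Theorem~\ref{thm:reduction} needs a tensor with a single peak. The
following lemma plays the role of the isolation step of \citet{ValVaz86}.

\begin{lemma}
\label{lem:isolate}
For all $\xi_0,\varepsilon_0>0$ there is an integer $q\geq18$ such that the
following holds for large $J$. Given a scalar form $f$ of degree $8$, one
can generate a random list of at most $e^{\varepsilon_0W}$ tensors of order
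$qJ$, in time $n^{O(J)}$ each. If $f$ is dominated and
$\max_\Omega f\in[3/4,1]$, then with probability $0.9$ the list contains a
tensor $\tT$ such that
\begin{align*}
 \norm{\tT-(\tU^*)^{\otimes q}}_\CC\leq\xi_0
 \quad\text{for some }u^*\in\Omega\text{ with }f(u^*)\geq0.7.
\end{align*}
\end{lemma}
\begin{proof}
Let $\xi=\min(\xi_0,1)/5$. We choose constants $\varepsilon\leq0.1$, $d$
and $t$ in this order, and then take $J$ large. In this proof $C$ is an
absolute constant.

\emph{A random perturbation leaves few near-maximizers.} Let
$h(u)=\ip{\tG}{\tU^{\otimes2}}/\sqrt W$ for a standard Gaussian tensor
$\tG$ of order $2J$. By \eqref{eq:ts}, $\EE\|h\|_\CC\leq C$. So for an
absolute constant $\sigma>0$, we have $\|\sigma h\|_\CC\leq1/100$ with
probability $0.99$. The form
\begin{align*}
 g=\nu f\cdot(\nu^4+\sigma\nu^3h)
\end{align*}
has degree $18$ and equals $f(1+\sigma h)$ on $\Omega$. Let $u^*$ maximize
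it on $\Omega$, with value $g^*$, and put
\begin{align*}
 S=\{u\in\Omega:g(u)\geq g^*-\varepsilon\},\qquad
 S_\CC=\{u\in\Omega_\CC:|g(u)|\geq g^*-\varepsilon\}.
\end{align*}
The function $H(s)=\EE\max_\Omega f(1+sh)$ is $C$-Lipschitz. Add
$\sqrt\varepsilon fh'$ to $g$, where $h'$ is an independent copy of $h$,
and restrict the maximum to $S$. This gives
\begin{align*}
 H\bigl(\sqrt{\sigma^2+\varepsilon}\bigr)\geq
 H(\sigma)-\varepsilon+\sqrt\varepsilon\,\EE_h\EE_{h'}\max_Sfh'.
\end{align*}
The inner expectation is nonnegative. So with probability $0.99$ it is at
most $C\sqrt\varepsilon$.

Assume that both events hold. Then $g^*\in[0.74,1.01]$, $f(u^*)\geq0.7$,
and $f\geq1/2$ on $S$. If $u,u'\in S$ and $\rho(u,u')\geq1/2$, then
\begin{align*}
 \bigl\|f(u)\tU^{\otimes2}-f(u')\tU'^{\otimes2}\bigr\|^2
 \geq\tfrac14\bigl(1-\ip{\tU}{\tU'}^4\bigr)\geq\tfrac14(1-e^{-1/2}).
\end{align*}
By Sudakov's inequality, $S$ is covered by $e^{C\varepsilon W}$ balls of
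$\rho$-radius $1/2$. Lemma~\ref{lem:dominated} and \eqref{eq:nu} give
$|g(u)|\leq e^{-2\rho(u,a(u))^2}g(a(u))$ on $\Omega_\CC$. Hence
$\|g\|_\CC=g^*$, and each $u\in S_\CC$ has $a(u)\in S$ and
$\rho(u,a(u))\leq1/2$. So $S_\CC$ is covered by $e^{C\varepsilon W}$ balls
of radius $1$.

\emph{A short sketch separates them.} If $S'\subset\Omega_\CC$ is covered
by $e^b$ balls of radius $1$, then
\begin{align}
\label{eq:width}
 w(\{\tU^{\otimes t}:u\in S'\})\leq C\bigl(\sqrt b+t\sqrt{nJ}\bigr).
\end{align}
Indeed, in the ball about $u^0$, the tensor $\tU$ is, up to a phase, the
normalization of $\bigotimes_k(u_k^0+v_k)$, where
$\ip{v_k}{\bar u^0_k}=0$ and $\|v\|\leq2$. This product has norm between
$1$ and $e^{\|v\|^2/2}$. By Cauchy's estimate, its normalization is a
$C$-Lipschitz function of $v$, and the $t$th tensor power is
$Ct$-Lipschitz. The Sudakov--Fernique inequality bounds the width for one
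ball by $Ct\sqrt{nJ}$. By Gaussian concentration, the union adds
$C\sqrt b$.

For fixed $t$, the second term in \eqref{eq:width} is $o(\sqrt W)$. This is
where the logarithm in $W$ is essential. All of $\Omega_\CC$ is covered by
$e^{CW}$ balls of radius $1$. Let $\Gamma=\Gamma_{M_1}$ with
$M_1=\lceil C\varepsilon W/\xi^2\rceil$. By \eqref{eq:jl}, with probability
$0.98$,
\begin{align*}
 &\bigl|\ip{\Gamma\tU^{\otimes t}}{\Gamma(\tU^*)^{\otimes t}}
 -\ip{\tU}{\tU^*}^t\bigr|\leq\xi,\quad
 \|\Gamma\tU^{\otimes t}\|\leq2&&(u\in S_\CC),\\
 &\|\Gamma\tU^{\otimes t}\|\leq R:=C/\sqrt\varepsilon&&(u\in\Omega_\CC).
\end{align*}
Note that $M_1$ and $R$ do not depend on $t$.

\emph{The list.} Choose $d$ with $(1-\varepsilon/2)^d(3R+1)\leq\xi$, and
let $q=18d+t$. The list consists of the symmetrized tensors of the forms
\begin{align*}
 P(u)=\chi(u)\ip{z}{\Gamma\tU^{\otimes t}},\qquad\chi=(g/\mu)^d.
\end{align*}
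Here $\mu$ runs through a grid of spacing $\xi/(2d)$ in $[0.7,1.2]$, and
$z$ runs through the points of $(\xi/\sqrt{M_1})\mathbb Z^{M_1}$ of norm at
most $3$. The list has $O(d/\xi)(C/\xi)^{M_1}$ members. We take
$\varepsilon$ so small that this is at most $e^{\varepsilon_0W}$ for large
$J$.

One member has $g^*\leq\mu\leq g^*(1+\xi/d)$ and
$\|z-\Gamma(\tU^*)^{\otimes t}\|\leq\xi$. For this member,
$\|\chi\|_\CC\leq1$ and $\chi(u^*)\geq1-\xi$, while
$|\chi|\leq(1-\varepsilon/2)^d$ outside $S_\CC$. Treating $S_\CC$ and its
complement separately, we get
\begin{align*}
 \bigl|P(u)-\chi(u)\ip{\tU}{\tU^*}^t\bigr|\leq3\xi\qquad(u\in\Omega_\CC).
\end{align*}
Now apply \eqref{eq:cauchy} to the form $\chi(u)-\ip{\tU}{\tU^*}^{18d}$,
whose modulus does not depend on the phases of the $u_k$. With
$\rho=\rho(u,u^*)$,
\begin{align*}
 \bigl|\chi(u)\ip{\tU}{\tU^*}^t-\ip{\tU}{\tU^*}^q\bigr|
 \leq\bigl(\xi+C\sqrt d\,\rho\bigr)e^{-t\rho^2/2}\leq\xi+C\sqrt{d/t}.
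\end{align*}
This is at most $2\xi$ for large $t$. The claim follows from
\eqref{eq:banach}.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume Gap-ETH. Fix $\delta\in(0,1)$, and let $n$ be either a constant
$n\geq2$ or $\lceil K^a\rceil$ with $0<a<1$. There are $c,C>0$ such that no
algorithm solves, for all large $K$, the recovery problem with parameters
\begin{align*}
 \bigl(\delta,\ CnK\log K,\ e^{-cnK\log K}\bigr)
\end{align*}
in time $e^{cnK\log K}$.
\end{theorem}
\begin{proof}
If $n$ is constant, set $a=1/2$. Take $c_1$ from Lemma~\ref{lem:gap} for
the exponent $(1+a)/2$, and take $\xi,Q,C$ from
Theorem~\ref{thm:reduction}. Take $q$ from Lemma~\ref{lem:isolate} with
$\xi_0=\xi$ and $\varepsilon_0=c_0c_1/10$. Suppose that the algorithm
exists. For an integer $J$, put $K=QqJ$ and $n=n(K)$. Given a formula with
$V$ variables, let $J$ be the least integer with $c_1W\geq V$. For large
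$V$ we have $c_1W\leq3V$ and $n\leq J^{(1+a)/2}$.

Compute $f$ by Lemma~\ref{lem:gap} and the list by Lemma~\ref{lem:isolate}.
Run the procedure of Theorem~\ref{thm:reduction} on every member of the
list. Split the $qJ$ factors of each output into $q$ points of $\Omega$,
and accept if $f\geq1/2$ at one of these points.

A far formula is rejected with probability $0.95$. For a satisfiable
formula, with probability at least $0.8$, some output has inner product at
least $0.99$ with $(\tU^*)^{\otimes q}$, where $f(u^*)\geq0.7$ and
$\|f\|_\CC\leq1$. One of its $q$ points then satisfies
$\rho(u,u^*)^2\leq2\log(1/0.99)/q\leq0.0012$. By \eqref{eq:cauchy},
$f(u)\geq0.7-\sqrt{8e}\,\rho(u,u^*)>1/2$, and we accept.

Since $nK\log K\leq2QqW$ and $K\log n=o(W)$, the running time is at most
$\exp((\varepsilon_0+4Qqc+o(1))W)$. For small $c$ this is below $2^{c_0V}$,
which contradicts Gap-ETH.
\end{proof}

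For example, recovering a $2\times\cdots\times2$ tensor with $N$ entries
takes time $N^{\Theta(\log\log N)}$ when $\delta\leq 1/2$.

For matrices, property (b) with $\delta<1/\sqrt2$ already yields recovery
by semidefinite programming \citep{RecFazPar10,CaiZha14}. For tensors, the
analysis of iterative hard thresholding by \citet{RauSchSto17} needs a
hypothesis on the truncation step in addition to restricted isometry. The
spectral and nuclear norms are NP-hard to compute
\citep{HilLim13,FriLim18}, and there are conditional lower bounds for
approximating the spectral norm \citep{HarMon13,TanHanZha26}. These results
leave open whether some other method succeeds on the instances where
\eqref{eq:program} does. The closest evidence we know of is the low-degree
bound of \citet{LuoZha24} for tensor regression, and the average-case
reductions of \citet{BarMoi16} and \citet{BreBre20} for completion and
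denoising. \citet{ZhaWaiJor14} derive a gap for sparse regression from a
worst-case assumption, but their designs have poor restricted eigenvalues.
The sampling of tests in Lemma~\ref{lem:gap} is modeled on protocols with
many unentangled proofs \citep{Aar09,CheDru10}.

\subsection{Implication for tensors of fixed order}
The planted clique conjecture asserts that, for $\alpha<1/2$, no randomized
polynomial time algorithm finds with probability $1/2$ a clique of size
$\lceil n^\alpha\rceil$ planted at random in $G(n,1/2)$. We combine
Theorem~\ref{thm:reduction} with the parity tensor of \citet{FriKan08}, who
used it to reduce planted clique to maximizing a cubic form.

\begin{corollary}
\label{cor:fixed}
Assume the planted clique conjecture. For every $\delta\in(0,1)$ there are
$K_0$ and $C$ such that, for all fixed $K\geq K_0$ and $b>0$, no algorithm
solves the recovery problem with parameters $(\delta,CnK\log K,n^{-b})$ in
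time polynomial in $n$.
\end{corollary}
\begin{proof}
Plant a clique $I$ of size $\kappa=\lceil n^{2/5}\rceil$. Let $B$ be the
$\pm1$ adjacency matrix with zero diagonal, and let
$\mathcal B_{ijl}=B_{ij}B_{jl}B_{il}$. For the graph before planting, this
tensor has spectral norm at most $\sqrt n(\log n)^{O(1)}$ with probability
$1-o(1)$ \citep{FriKan08,BruVem09}. Split $\mathcal B-1_I^{\otimes3}$ into
eight blocks, according to which indices lie in $I$.

Blocks with at most one index in $I$ are unchanged by planting, so they
obey the same bound. The block $I^3$ equals $-1$ where an index is repeated
and $0$ elsewhere, so its norm is $O(\sqrt\kappa)$. Let $B'$ be the
$I^c\times I$ submatrix of $B$. The block $I\times I\times I^c$ is the
trilinear form
\begin{align*}
 \sum_lz_l\bigl((B'x)_l(B'y)_l-\ip{x}{y}\bigr),
\end{align*}
whose norm is at most $\|B'\|_{2\to4}^2+\sqrt n$. Comparing signs with
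Gaussians and applying Chevet's inequality gives
$\EE\|B'\|_{2\to4}\leq C(\sqrt\kappa+n^{1/4})$. The other two blocks are
symmetric to this one.

In order three, the complex spectral norm is at most $2^{3/2}$ times the
real one. So $\tT=\kappa^{-3/2}\mathcal B$ and
$\tX=(1_I/\sqrt\kappa)^{\otimes3}$ satisfy $\norm{\tT-\tX}_\CC=o(1)$ with
probability $1-o(1)$. Take $K_0=3Q$. If the algorithm existed,
Theorem~\ref{thm:reduction} would give in polynomial time, up to sign, a
vector $v$ with $\|v-1_I/\sqrt\kappa\|^2\leq0.02$. The set
$I'=\{i:|v_i|\geq1/(2\sqrt\kappa)\}$ differs from $I$ in at most
$0.08\kappa$ vertices. With probability $1-o(1)$, every vertex outside $I$
has at most $0.6\kappa$ neighbors in $I$. Then $I$ is exactly the set of
vertices with at least $0.8\kappa$ neighbors in $I'$.
\end{proof}

The order $K_0$ is large and depends on $\delta$, so the case $K=3$ remains
open. Also, (b) concerns sums of two real rank one tensors. We do not
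obtain the restricted isometry properties for Tucker or tensor train rank
that are used by \citet{RauSchSto17}.

\subsection{Implication for regression with Gaussian measurements}
Let $A$ be a known $\delta$-regular map with $M$ rows, and let $\tX$ be a
unit rank one tensor. Consider independent samples
\begin{align*}
 \tW_j\sim N(0,A^*A),\qquad y_j=\ip{\tW_j}{\tX}+\epsilon_j,
\end{align*}
with independent noise $\epsilon_j\sim N(0,1)$. By (a), the covariance of
$\tW_j$ is within $\delta$ of the identity on all pairs of unit rank one
tensors. In particular, $\tW_j$ satisfies the hypothesis of Theorem~1 of
\citet{TomSuz14} with $\sigma^2=1+\delta$.

\begin{corollary}
\label{cor:gauss}
With $O(M/\eta^2)$ samples, nuclear norm minimization attains
$\|\hat\tX-\tX\|^2\leq10\eta$ with probability $2/3$. On the other hand,
consider an estimator that attains error $1/10$ with probability $2/3$ for
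all $\tX$ and all such $A$ with $M\leq CnK\log K$, and that may draw each
sample at unit cost. In the setting of Theorem~\ref{thm:main}, it cannot
run in time $e^{cnK\log K/2}$. In the setting of Corollary~\ref{cor:fixed},
it cannot run in polynomial time.
\end{corollary}
\begin{proof}
Write $\tW_j=A^*g_j$, where $g_j$ is standard Gaussian on the range of $A$
and is determined by $\tW_j$. Then $\EE[y_jg_j]=A\tX$ and
$\EE\|y_jg_j\|^2=O(M)$. So the average $y$ of $O(M/\eta^2)$ such vectors
satisfies $\|y-A\tX\|\leq\eta$ with probability $2/3$, and (c) applies.

Conversely, let $(A,y)$ be a recovery instance with noise level $\eta$.
Give the estimator the samples $(A^*g_j,\ip{g_j}{y}+\epsilon_j)$. Each has
Kullback--Leibler divergence at most $\eta^2/2$ from a true sample. An
estimator with running time $T$ sees at most $T$ samples. By Pinsker's
inequality, its success probability drops by at most $\eta\sqrt T/2$. Thus
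it solves the recovery problem in time $Tn^{O(K)}$ whenever
$\eta\sqrt T\leq1/3$. This contradicts Theorem~\ref{thm:main} if
$T\leq e^{cnK\log K/2}$, and Corollary~\ref{cor:fixed} if $T\leq n^b$.
\end{proof}

The covariance in Corollary~\ref{cor:gauss} is singular and is chosen by
the reduction. We prove no lower bound for measurements whose entries are
independent.

\end{document}
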